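# Noise Sets the Price: Minimax Strategic Surplus Against Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer who knows a zero-sum game can earn order $\sqrt T$ above its value against a follow-the-regularized-leader (FTRL) learner, even when her scores are noisy. We ask how much of this *strategic surplus* the best learner must concede. The learner has $m$ actions and observes her payoff vectors with i.i.d. noise. She knows the horizon and the noise law but not the game, whose payoffs lie in $[-1,1]$. The optimizer is oblivious.

For Gaussian noise with covariance $\sigma^2I$, and $\sigma$ above a threshold depending only on $m$, we prove that the minimax surplus over all learners and games is $(c_m+o(1))\sigma\sqrt T$, where
$$c_m^2=\int_0^\infty 2w\,\Pr\Big(\max_jG_j-G_1>w\Big)^2dw,\qquad G\sim\mathcal N(0,I_m).$$
No threshold is needed when $m=2$, or for the class of games in which the learner has a pure min–max strategy. The optimum is approached by following a penalized leader with weights that *increase* over time.

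For every centered noise law with positive-definite covariance, we also give a learner whose surplus is asymptotically a fraction less than one of the Gaussian width of the cumulative noise. Every FTRL learner with a power-law rate concedes at least the full width in some game, and is therefore strictly suboptimal.

## 1 Introduction

A customs inspector decides each morning which road to watch. Each evening she receives unreliable reports of what every road would have yielded. A smuggler knows the stakes and knows how she uses the reports, although he cannot read them. He can profit in two ways. He can favor one road so slightly that the reports hide it, or he can switch roads quickly and stay ahead of her reaction.

Su and Vlatakis-Gkaragkounis [SV26b] analyze two mechanisms of this kind against noisy FTRL, and call them *selection* and *movement*. Under suitable conditions, each earns $\Omega(\sqrt T)$ above the value at learning rate $\eta_t\propto t^{-1/2}$.

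**The learner's best defense.** These results fix the update rule. They do not say whether the surplus is a defect of FTRL or a cost that any learner must pay. This leaves two questions.

- **(Q1)** *How much surplus must every learner concede under noisy feedback?*
- **(Q2)** *Which learner concedes the least, and which mechanism survives against her?*

**Technical challenges.** Regret bounds give the right power of $T$, but they charge the learner for fluctuations of the payoffs as well as for the noise. A sharp bound must remove the first charge without changing the second. It must also use the optimizer's ignorance of the noise, which is lost in any argument that holds path by path.

**Our model.** We use the cumulative i.i.d. noise and the oblivious optimizer of [SV26b], and allow every learning rule. The learner knows the horizon and the noise law. She sees neither the game nor the optimizer's strategies.

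**Our results at a glance.** Let $g(\Sigma)$ be the expected largest coordinate of an $\mathcal N(0,\Sigma)$ vector, and let $g_m=g(I_m)\sim\sqrt{2\log m}$.

$\star$ *Optimizer's side*

- **Selection works against every learner.** Under $\mathcal N(0,\sigma^2I)$ noise, small and increasing deviations from max–min play earn $(c_m-o(1))\sigma\sqrt T$ in one of $m$ fixed games (Proposition 3.1).
- **FTRL concedes more.** With any regularizer and any power-law rate, it concedes at least $(g(\Sigma)-o(1))\sqrt T$ in a fixed game (Proposition 3.3).

$\star$ *Learner's side*

- **The exact value.** Under noise of covariance $\sigma^2I$, a learner can hold the surplus to $(c_m+o(1))\sigma\sqrt T$ in all games, provided $\sigma\ge\sigma_m$ or $m=2$. At every $\sigma$, she can do so in all games where she has a pure min–max strategy (Theorem 5.1).
- **Only the noise is charged.** For every covariance $\Sigma\succ0$, she can hold the surplus in all games to $(\kappa_mg(\Sigma)+o(1))\sqrt T$, with an explicit $\kappa_m<1$ (Theorem 5.2). The coefficient of $\sqrt T$ thus vanishes with the noise.

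For two actions, $c_2=\sqrt{1/2-1/\pi}\approx0.426$, whereas $g_2=1/\sqrt\pi\approx0.564$. For unrestricted games with $m\ge3$ and $\sigma<\sigma_m$, we do not determine the constant exactly. We place it in $[c_m,\kappa_mg_m]$, an interval of length less than one.

### 1.1 Related Work

▶ ***Strategizing against learners.*** Deng, Schneider and Sivan [DSS19] study optimal play against no-regret learners. In zero-sum games, [ADD24] treats multiplicative weights, [SV26a] treats FTRL, and [SV26b] adds noise and decaying rates. The last is the closest work. Our lower bound uses its selection trajectory with different weights, and our FTRL bound uses the potential argument of [ADD24, SV26a].

▶ ***Nash regret.*** From the learner's side, surplus is called Nash regret. It can be polylogarithmic when she observes her opponent's actions [MJR25, Zha26]. Without those observations, Ito et al. [ILM+26] prove an $\Omega(\sqrt T)$ bound under bandit feedback by hiding a deviation of size $T^{-1/2}$. Spreading a hidden advantage over time is also the idea of Kyle's insider model [Kyl85].

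▶ ***Prediction with experts.*** Resler and Mansour [RM19] determine the order of regret under noisy binary feedback. With exact feedback, sharp constants have been computed for small numbers of experts [Cov65, GPS16, BEZ20] and in the limit of many experts [CFH+97]. Follow-the-leader is minimax for i.i.d. binary losses [Kot16]. Our means vary with time, and the optimal weights are no longer uniform. Two of our tools are borrowed: Gaussian smoothing of the maximum [ALST14], and the addition of a squared deviation to each expert's loss [HK10, SL14].

**Organization.** Section 2 gives the model. Section 3 states the lower bounds, Section 4 constructs the learner, and Section 5 combines them. The appendices contain the remaining proofs.

## 2 Preliminaries

Fix $m\ge2$. A game is a matrix $A\in[-1,1]^{n\times m}$ of payoffs to the optimizer, with $n$ arbitrary and value $\operatorname{Val}(A)$. We write $\Delta_m$ for the simplex, $e_j$ for its vertices, and $\|\mu\|_{\rm sp}=\max_j\mu_j-\min_j\mu_j$. A strategy $\theta\in\Delta_m$ is *min–max* if $x^\top A\theta\le\operatorname{Val}(A)$ for all $x\in\Delta_n$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$. Throughout, $G\sim\mathcal N(0,I_m)$.

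**The optimizer.** Knowing $A$ and the learner's rule, he fixes $x_0,\dots,x_{T-1}\in\Delta_n$ in advance. The learner's loss vector is $\ell_t=A^\top x_t$.

**The learner.** After round $t$ she observes $\hat\ell_t=\ell_t+z_t$. The $z_t$ are i.i.d. with mean zero and covariance $\Sigma\succ0$. Equivalently, she sees the noisy scores $S_t+Z_t$, where $S_t=-\sum_{s<t}\ell_s$ and $Z_t=-\sum_{s<t}z_s$.

A *learner* is any measurable, possibly randomized, rule that chooses $y_t\in\Delta_m$ from past observations. It may depend on $m$, $T$ and the noise law. Define
$$\mathrm{Surplus}=\mathbb E\sum_{t<T}\langle\ell_t,y_t\rangle-T\operatorname{Val}(A),\qquad \mathcal V_T=\inf_{\text{learner}}\ \sup_{A,\,x_0,\dots,x_{T-1}}\mathrm{Surplus}.$$
Let $\mathcal V_T^{\rm pure}\le\mathcal V_T$ be the same quantity restricted to games with a pure min–max strategy. The *regret to* $\theta$ is $\mathbb E\sum_{t<T}\langle\ell_t,y_t-\theta\rangle$. Its maximum over $\theta$ is the external regret, which is at least the surplus.

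**Two profiles.** Let $R$ be the length of a standard Gaussian vector in $\mathbb R^{m-1}$. We use two nonnegative random variables:
$$D=\max_jG_j-G_1\quad(\textit{vertex profile}),\qquad D=\frac{g(\Sigma)}{\mathbb ER}\,R\quad(\textit{radial profile}).$$
For either one, with a prime on a random variable denoting an independent copy, put
$$q(w)=\Pr(D>w),\qquad \lambda(w)=-\frac{wq'(w)}{q(w)},\qquad c^2=\int_0^\infty2wq(w)^2dw=\mathbb E\min(D,D')^2 .$$
The vertex profile has $c=c_m$. The radial profile has $c=\kappa_mg(\Sigma)$, where
$$\kappa_m=\frac{\sqrt{\mathbb E\min(R,R')^2}}{\mathbb ER}.$$

**Lemma 2.1 (Profiles).** *For either profile, $\lambda$ is continuous, positive and strictly increasing on $(0,\infty)$. For $w>0$, the function*
$$B_w(s)=\mathbb E[D\,\mathbf 1\{D>s\}]-\lambda(w)\,\mathbb E(D-s)_+,\qquad s\ge0,$$
*has its unique maximum at $s=w$. The maximum $B(w)=B_w(w)$ is positive, and $\int_0^\infty qB=c^2$. Moreover,*
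$$\kappa_m<1,\qquad c_m\ge g_m-1,\qquad c_2=\kappa_2g_2=\sqrt{1/2-1/\pi}.$$

**The clock.** Both players use the same weights. Fix a profile and a *window* $0<\underline w<\overline w<\infty$, and let $\hat c^2=\int_{\underline w}^{\overline w}2wq(w)^2dw$. For $s\in[0,1]$, define $w(s)$ and $f(s)$ by
$$\int_{\underline w}^{w(s)}2rq(r)^2dr=\hat c^2s,\qquad f(s)=\frac{\hat c}{q(w(s))}.$$
Both functions are smooth, positive and increasing. Differentiation gives
$$(w^2)'=f^2,\qquad (1/f)'=-\frac{\lambda(w)f}{2w^2}.\tag{1}$$
Write $w_t=w(t/T)$ and $f_t=f(t/T)$. For piecewise continuous $b$, a change of variables gives
$$\frac1T\sum_{t<T}\frac{f_t}{2w_t}\,b(w_t)\longrightarrow\frac1{\hat c}\int_{\underline w}^{\overline w}q(w)b(w)\,dw.\tag{2}$$
We always let $T\to\infty$ first. We then *widen the window*, letting $\underline w\to0$ and $\overline w\to\infty$, so that $\hat c\to c$.

## 3 Selection Exploitation Against Every Learner

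For $\theta\in\Delta_m$, let $A^\theta=\theta\mathbf 1^\top-I$. Then $A^\theta\theta=0$, and the uniform strategy $x^\star$ satisfies $(A^\theta)^\top x^\star=0$. So the value is zero and $\theta$ is min–max. Under $x^\star$, all these games look the same to the learner.

**Proposition 3.1 (Hidden selection).** *Let the noise be $\mathcal N(0,\sigma^2I)$, and use the vertex profile with any window. Fix $\delta\in[0,1)$ and strategies $\theta^1,\dots,\theta^m$ with $\theta^J_J=1-\delta$. In the game $A^{\theta^J}$, let the optimizer play*
$$x_t=(1-\varepsilon_t)x^\star+\varepsilon_te_J,\qquad\varepsilon_t=\sigma f_t/\sqrt T.$$
*If $T\ge\sigma^2f(1)^2$, then for every learner there is a $J$ with*
$$\mathrm{Surplus}\ge(\hat c-\delta f(1))\,\sigma\sqrt T.$$

Taking $\delta=0$ and widening the window gives $\liminf\mathcal V^{\rm pure}_T/\sqrt T\ge c_m\sigma$. Small positive $\delta$ shows that games with fully mixed equilibria come arbitrarily close to this bound.

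*Proof idea.* By round $t$, the signal about $J$ has strength at most $w_t$, so the learner errs with probability at least $q(w_t)$. The weights make the gain $f_tq(w_t)$ constant.

**Proposition 3.2 (General covariance).** *Under $\mathcal N(0,\Sigma)$ noise, $\liminf\mathcal V_T/\sqrt T\ge(1-2^{-1/2})g(\Sigma)$.*

FTRL gives old and new observations equal weight. An optimizer can therefore let noise accumulate and then collect all of it near the end.

**Proposition 3.3 (FTRL).** *Let $h$ be continuous and strictly convex on $\Delta_m$, and let $\eta_t=\eta_0(t+1)^{-\rho}$ with $\eta_0>0$ and $0<\rho<1$. Suppose*
$$y_t=\arg\max_{y\in\Delta_m}\{\eta_t\langle S_t+Z_t,y\rangle-h(y)\}.$$
*There is a $J$ such that, for any noise law of covariance $\Sigma$, the optimizer can earn surplus at least $(g(\Sigma)-o(1))\sqrt T$ in $A^{e_J}$.*

The three proofs are in Appendix A.

## 4 The Learner's Defense: Increasing Weights and a Movement Penalty

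In this section payoffs lie in $[-a,a]$, so that we can later rescale the noise.

### 4.1 The learner and her surplus bound

Fix a profile, a window and a continuous penalty function $K\ge0$. Choose *experts* $u_1,\dots,u_N\in\Delta_m$ that include all vertices, and let $U$ be the matrix with these rows. Fix $\tau\ge0$, with $\tau>0$ unless $U=I$. For an independent $\xi\sim\mathcal N(0,I_N)$, define
$$\Gamma_w(X)=\mathbb E\max_{i\le N}\big(X+wU\Sigma^{1/2}G+\tau\xi\big)_i,\qquad X\in\mathbb R^N.$$

Starting from $X_0=0$, the learner does the following in round $t$.

1. She plays $y_t=U^\top p_t$, where $p_t=\nabla\Gamma_{\underline w}(X_t)\in\Delta_N$.
2. She estimates the value by $\hat v_t$, the projection onto $[-a,a]$ of $\min_j\sum_{s<t}f_s\hat\ell_{s,j}\big/\sum_{s<t}f_s$. She sets $\hat v_0=0$.
3. With $\gamma_t=f_tK(w_t)/w_t$, she updates
$$X_{t+1,i}=X_{t,i}-\frac{f_t}{\sqrt T}\langle\hat\ell_t,u_i\rangle-\frac{f_t\gamma_t}{T}\Big[(\langle\hat\ell_t,u_i\rangle-\hat v_t)^2-u_i^\top\Sigma u_i\Big].\tag{3}$$

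The smoothing parameters $\underline w$ and $\tau$ will be small, so she nearly follows the leader. The last term of (3) penalizes experts whose true losses stray from the value. The optimizer can make a min–max strategy stray only by paying for it.

For $\alpha\in\Delta_N$, put $p=\nabla\Gamma_w(X)$ and $H=\nabla^2\Gamma_w(X)$, and define the *yield*
$$\mathcal Y_w(X;\alpha)=w\operatorname{tr}(U\Sigma U^\top H)-\frac{\lambda(w)}w\big(\Gamma_w(X)-\langle X,\alpha\rangle\big)+8a^2\sum_i\big(wH_{ii}-K(w)p_i\big)_+ .$$
The three terms are the cost of noise, the saving from increasing weights, and the cost of movement that the penalty leaves uncovered. Also define
$$\nu(\alpha)=\max_{\ell\in[-a,a]^m}\operatorname{Var}_{i\sim\alpha}\langle\ell,u_i\rangle.$$

**Proposition 4.1 (Surplus is bounded by total yield).** *If $U^\top\alpha$ is min–max in $A$, then*
$$\frac{\mathrm{Surplus}}{\sqrt T}\le\frac{\Gamma_{\underline w}(0)}{\hat c}+\frac1T\sum_{t<T}\frac{f_t}{2w_t}\Big[\sup_X\mathcal Y_{w_t}(X;\alpha)+2K(w_t)\nu(\alpha)\Big]+o(1).$$
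*For arbitrary $\alpha$, the same bound holds for the regret to $U^\top\alpha$, with $4a^2$ in place of $\nu(\alpha)$. The error is uniform in $A$, $\alpha$ and the optimizer's trajectory.*

The yield is bounded above on the window, so the learner has external regret $O(\sqrt T)$.

*Proof idea.* Against an oblivious optimizer, $X_t$ is a deterministic vector plus nearly Gaussian noise. He can choose its mean but cannot reduce its variance. The proof is in Appendix B.

### 4.2 The worst position of the scores

Take $U=\Sigma=I$, $\tau=0$ and the vertex profile. Then $\Gamma_w(w\mu)=w\Psi(\mu)$, where $\Psi(\mu)=\mathbb E\max_j(\mu_j+G_j)$. The main part of the yield is
$$Y_w(\mu)=\operatorname{tr}\nabla^2\Psi(\mu)-\lambda(w)\big(\Psi(\mu)-\max_j\mu_j\big).$$
The next theorem is the reason the two bounds meet for every $m$. The maximizer is the position that the trajectory of Proposition 3.1 maintains as the window widens.

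**Theorem 4.2 (A Gaussian extremal inequality).** *For every $w>0$ and $\mu\in\mathbb R^m$,*
$$Y_w(\mu)\le B(w).$$
*Equality holds exactly when $\mu-we_j$ is a constant vector for some $j$. Moreover, with $s_w=\sqrt{m(\lambda(w)+1)}$,*
$$\|\mu\|_{\rm sp}\ge s_w+1\quad\Longrightarrow\quad Y_w(\mu)\le B(w)-2^{-m}\bar\Phi(s_w+1).\tag{4}$$

The strictness of this inequality pays for movement. It also leaves a margin when the min–max strategy is mixed. Write $\iota(\theta)=1-\max_j\theta_j$.

**Lemma 4.3 (Stability).** *There is $\beta_m>0$ with the following property. For every $\bar a>0$ there is $K_0$ such that, with $K(w)=K_0(1+w)$,*
$$\sup_X\mathcal Y_w(X;\theta)\le B(w)-\beta_m\,\iota(\theta)\,\mathbf 1\{1\le w\le2\}$$
*for all $a\le\bar a$, $w>0$ and $\theta\in\Delta_m$.*

### 4.3 Mixed strategies as experts

When the noise is small, the margin may not cover the term $\nu(\theta)$. A fine grid of experts makes that term negligible. The following inequality then replaces Theorem 4.2.

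**Lemma 4.4 (Radial bound).** *Use the radial profile, with any $\Sigma\succ0$, any experts and any $\tau>0$. For all $X$, $\alpha$ and $w>0$, the first two terms of $\mathcal Y_w(X;\alpha)$ sum to at most $B(w)$.*

Appendix C proves Theorem 4.2 and both lemmas.

## 5 Noise Models and the Minimax Surplus

**Theorem 5.1 (Exact minimax surplus).** *For every $m\ge2$ there is $\sigma_m<\infty$ such that the following hold under $\mathcal N(0,\sigma^2I)$ noise.*

1. *For every $\sigma>0$, $\ \mathcal V_T^{\rm pure}/\sqrt T\to c_m\sigma$.*
2. *If $\sigma\ge\sigma_m$, or if $m=2$ and $\sigma>0$, then $\mathcal V_T/\sqrt T\to c_m\sigma$.*

*The upper bounds hold for every centered noise law with covariance $\sigma^2I$.*

**Theorem 5.2 (Every covariance).** *For every centered noise law with covariance $\Sigma\succ0$,*
$$\limsup_{T\to\infty}\mathcal V_T/\sqrt T\le\kappa_m\,g(\Sigma)<g(\Sigma).$$

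*Proof of Theorem 5.2.* Take $a=1$ and the radial profile. For an integer $k$, use the experts $\Delta_m\cap k^{-1}\mathbb Z^m$, so that $N\le(k+1)^m$. Set $\tau=1/k$ and $K(w)=wk^{3/2}$.

Every $\theta\in\Delta_m$ is the mean of a random grid point within $1/k$ of it in each coordinate. To construct that point, add one uniform variable on $[0,1)$ to all partial sums of $k\theta$, round down, take differences and divide by $k$. Thus every min–max strategy equals $U^\top\alpha$ for some $\alpha$ with $\nu(\alpha)\le m^2/k^2$.

Let $E_i$ be the event that $i$ attains the maximum defining $\Gamma_w(X)$. Gaussian integration by parts gives $H_{ii}=k\,\mathbb E[\xi_i\mathbf 1_{E_i}]$. Hence
$$wH_{ii}-K(w)p_i=wk\,\mathbb E[(\xi_i-\sqrt k)\mathbf 1_{E_i}]\le wk\,\varphi(\sqrt k).$$
By Lemma 4.4, the bracket in Proposition 4.1 is at most
$$B(w)+w\big(8Nk\,\varphi(\sqrt k)+2m^2k^{-1/2}\big).$$
Also $\Gamma_{\underline w}(0)\le\underline w\,g(\Sigma)+k^{-1}\sqrt{2\log N}$. Let $T\to\infty$ and then $k\to\infty$. By (2) and Lemma 2.1,
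$$\limsup\mathcal V_T/\sqrt T\le\big(\underline w\,g(\Sigma)+c^2\big)/\hat c.$$
Widening the window gives $c=\kappa_mg(\Sigma)$. ∎

*Proof of Theorem 5.1.* Proposition 3.1 gives the lower bounds. For $m=2$, the upper bounds follow from Theorem 5.2, since $\kappa_2g_2=c_2$.

In general, divide payoffs and noise by $\sigma$, so that $\Sigma=I$ and $a=1/\sigma$. Use $U=I$, $\tau=0$ and the vertex profile. Take the penalty of Lemma 4.3 with $\bar a=\max(1,a)$, and a window containing $[1,2]$.

A variance is at most the second moment about any point. Centering at the loss of the most likely action gives $\nu(\theta)\le4a^2\iota(\theta)$. Proposition 4.1, Lemma 4.3 and (2) now give, uniformly over games with a min–max strategy $\theta$,
$$\frac{\mathrm{Surplus}}{\sqrt T}\le\frac{\underline w\,g_m+c_m^2}{\hat c}+\frac{\iota(\theta)}{\hat c}\Big[8a^2\int_0^\infty qK-\beta_m\int_1^2q\Big]+o(1).$$
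The second term vanishes if $\theta$ is pure. For $a\le1$ the function $K$ depends only on $m$, so the bracket is nonpositive once $a\le1/\sigma_m$, for a suitable $\sigma_m\ge1$. This threshold does not depend on the window. Widen the window and undo the scaling. ∎

The table collects the bounds on the coefficient of $\sqrt T$ under Gaussian noise.

| Covariance | Games | Lower bound | Upper bound |
|---|---|---|---|
| $\sigma^2I$, with $\sigma\ge\sigma_m$ or $m=2$ | all | $c_m\sigma$ | $c_m\sigma$ |
| $\sigma^2I$ | pure min–max strategy | $c_m\sigma$ | $c_m\sigma$ |
| $\sigma^2I$ | all | $c_m\sigma$ | $\kappa_mg_m\sigma<(c_m+1)\sigma$ |
| any $\Sigma\succ0$ | all | $(1-2^{-1/2})g(\Sigma)$ | $\kappa_mg(\Sigma)$ |

In every row, the FTRL lower bound of Proposition 3.3 exceeds the upper bound.

**Remark 5.3 (Connection to regret).** Apply the regret form of Proposition 4.1 with $\alpha=e_j$ in the last proof. For Gaussian noise with $\sigma\ge1$, the minimax external regret against oblivious losses in $[-1,1]^m$ lies between $(c_m\sigma-o(1))\sqrt T$ and $(c_m\sigma+C_m/\sigma+o(1))\sqrt T$, where $C_m=8c_m^{-1}\int_0^\infty qK$. So, for every number of experts, $c_m$ is also the sharp regret constant in the limit of large noise.

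## 6 Conclusion

Against the best learner, the two mechanisms of [SV26b] have different standing. Under isotropic Gaussian noise, selection cannot be prevented, and in the cases of Theorem 5.1 it accounts for the whole minimax surplus to leading order. In those cases a variance penalty removes the gain from movement at no leading-order cost.

We leave open whether the threshold $\sigma_m$ can be removed for $m\ge3$. Our upper bounds also rely on a known horizon and an oblivious optimizer. They make no claim about an optimizer who observes the noise.

## A Proofs for the Profiles and for Selection Exploitation

### A.1 Proof of Lemma 2.1

We use two standard facts. Convolution preserves log-concavity, and a log-concave density has a nondecreasing hazard rate.

The density of $R$ is log-concave. For the vertex profile, $q$ agrees on $[0,\infty)$ with the tail of $\max_{j\ge2}G_j-G_1$. That variable's density is the convolution of the log-concave densities $(m-1)\varphi\Phi^{m-2}$ and $\varphi$. In both cases $-q'/q$ is therefore continuous, positive and nondecreasing on $(0,\infty)$. This proves the claims about $\lambda$.

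Put $\Pi(s)=\mathbb E(D-s)_+=\int_s^\infty q$. Then
$$B_w(s)=sq(s)+(1-\lambda(w))\Pi(s),\qquad B_w'(s)=q(s)\big(\lambda(w)-\lambda(s)\big).$$
So $B_w$ strictly increases up to $w$ and then strictly decreases to zero. Direct differentiation gives $qB=2wq^2+(wq\Pi)'$. Since $wq\Pi$ vanishes at zero and at infinity, $\int_0^\infty qB=c^2$.

We have $\min(R,R')^2<RR'$ almost surely, so $\kappa_m<1$. The vertex profile has mean $g_m$, and its variance is at most $2$ by the Gaussian Poincaré inequality. Hence
$$c_m\ge\mathbb E\min(D,D')=g_m-\tfrac12\mathbb E|D-D'|\ge g_m-1.$$

Finally, let $m=2$ and $\Sigma=I$. The vertex profile is an equal mixture of $0$ and $\sqrt2R$. The radial profile is $R/\sqrt2$. Both give
$$c^2=\tfrac12\mathbb E\min(R,R')^2=\tfrac12\big(1-\tfrac12\mathbb E|G_1^2-G_2^2|\big)=\tfrac12(1-2/\pi).\qquad∎$$

### A.2 Proof of Proposition 3.1

The condition on $T$ ensures $\varepsilon_t\le1$. Draw $J$ uniformly. The loss vector is $\ell_t=\varepsilon_t((1-\delta)\mathbf 1-e_J)$, so round $t$ has surplus $\varepsilon_t(1-y_{t,J}-\delta)$.

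The quantity $\mathbb E[1-y_{t,J}]$ is at least the Bayes error for guessing $J$ from the first $t$ observations. For $t\ge1$, the posterior mode is the largest coordinate of $-\sum_{s<t}\varepsilon_s\hat\ell_s$. After a common shift and a positive scaling, this vector has the law of $\tilde w_te_J+G$, where
$$\tilde w_t^2=\frac1T\sum_{s<t}f_s^2\le\int_0^{t/T}f^2\le w_t^2.$$
Here we used that $f$ is increasing, and (1). The Bayes error is thus $q(\tilde w_t)\ge q(w_t)$. At $t=0$ it is $1-1/m=q(0)\ge q(w_0)$.

Since $f_tq(w_t)=\hat c$, every round has expected surplus at least $(\hat c-\delta f(1))\sigma/\sqrt T$. Sum over $t$ and choose the best $J$. ∎

### A.3 Proof of Proposition 3.2

Draw a game with the single row $\ell\sim\mathcal N(0,\Sigma/T)$. Its expected value is $\mathbb E\min_j\ell_j=-g(\Sigma)/\sqrt T$. Given all $T$ observations, the posterior mean of $\ell$ has law $\mathcal N(0,\Sigma/(2T))$. The learner's expected loss in each round is therefore at least $-g(\Sigma)/\sqrt{2T}$.

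The average surplus is at least $(1-2^{-1/2})g(\Sigma)\sqrt T$. Rows outside $[-1,1]^m$ contribute at most $2T\,\mathbb E[\|\ell\|_\infty\mathbf 1\{\|\ell\|_\infty>1\}]=o(1)$ to this average. ∎

### A.4 Proof of Proposition 3.3

The convex function $h$ attains its maximum at a vertex $e_J$. Normalize $h(e_J)=0$, so that $h\le0$ and $\min h<0$. Fix $\delta\in(0,1)$. In $A^{e_J}$, play $x^\star$ before round $t_0=\lfloor(1-\delta)T\rfloor$ and row $J$ from then on. Define
$$F_t(S)=\mathbb E\max_{y\in\Delta_m}\{\langle S+Z_t,y-e_J\rangle-h(y)/\eta_t\}.$$
This function is convex, with $\nabla F_t(S_t)=\mathbb Ey_t-e_J$. It is nondecreasing in $t$, by Jensen's inequality and because $-h/\eta_t$ is nondecreasing.

Since $\ell_{t,J}=0$, the surplus in round $t$ equals
$$-\langle\nabla F_t(S_t),S_{t+1}-S_t\rangle\ge F_t(S_t)-F_{t+1}(S_{t+1}).$$
The rounds before $t_0$ have zero loss vectors. Summing over the others gives $\mathrm{Surplus}\ge F_{t_0}(0)-F_T(S_T)$.

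For the first term,
$$F_{t_0}(0)\ge\max\big\{\mathbb E\max_jZ_{t_0,j},\ |\min h|/\eta_{t_0}\big\}.$$
For the second, $\langle S_T+Z_T,y-e_J\rangle\le(\|Z_T\|_{\rm sp}-\delta T)(1-y_J)$. Therefore
$$F_T(S_T)\le\mathbb E\big(\|Z_T\|_{\rm sp}-\tfrac12\delta T\big)_++\frac1{\eta_T}\max_y\big\{-\tfrac12\delta T\eta_T(1-y_J)-h(y)\big\}.$$
The expectation is $O(1)$ because $\mathbb E\|Z_T\|_{\rm sp}^2=O(T)$. The maximum tends to zero because $T\eta_T\to\infty$ and $h$ is continuous at $e_J$.

Since $\eta_{t_0}/\eta_T$ is bounded, $F_T(S_T)=o(F_{t_0}(0))$. By the central limit theorem and bounded second moments, $\mathbb E\max_jZ_{t_0,j}\sim g(\Sigma)\sqrt{(1-\delta)T}$. Let $\delta\to0$. ∎

## B Proof of the Surplus Bound

We prove Proposition 4.1. Put $\theta=U^\top\alpha$. Constants $C$ and terms $o(1)$ may depend on $a$, the noise law and the learner's fixed parameters. They do not depend on $t$, $\alpha$, the game or the trajectory. On the window, $f$, $w$ and $\lambda(w)$ are bounded above and bounded away from zero.

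Each $\Gamma_w$ is the convolution of the maximum function with a nondegenerate Gaussian. Its derivatives of orders one to three are therefore bounded, uniformly on the window. Its gradient lists the probabilities with which the coordinates attain the maximum. So its Hessian $H$ has nonpositive off-diagonal entries and zero row sums, which gives
$$\delta^\top H\delta=\tfrac12\sum_{i\ne i'}|H_{ii'}|(\delta_i-\delta_{i'})^2\le2\sum_iH_{ii}\delta_i^2\qquad(\delta\in\mathbb R^N).\tag{5}$$
By Jensen's inequality, $\Gamma_w(X)\ge\max_iX_i$.

**Step 1: one round.** Define
$$P_t=\Gamma_{\underline w}(X_t)-\langle X_t,\alpha\rangle\ge0,\qquad H_t=\nabla^2\Gamma_{\underline w}(X_t),\qquad\delta_{t,i}=\langle\ell_t,u_i\rangle-\hat v_t\in[-2a,2a].$$
Given the past, the bracket in (3) has mean $\delta_{t,i}^2$.

Write $X_{t+1}-X_t=I_1+I_2$, where $I_1=-f_tU\hat\ell_t/\sqrt T$. With $\zeta=1+\|z_t\|$, we have $\|I_1\|\le C\zeta/\sqrt T$ and $\|I_2\|\le C\zeta^2/T$. Expand to second order in $I_1$ and to first order in $I_2$:
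$$\Big|P_{t+1}-P_t-\langle p_t-\alpha,I_1+I_2\rangle-\tfrac12I_1^\top H_tI_1\Big|\le\frac CT\,\zeta^2\min\{1,\zeta/\sqrt T\}.$$
The right side has expectation $o(1/T)$ by dominated convergence. Taking expectations and dividing by $f_t$,
$$\begin{aligned}\frac{\mathbb E\langle\ell_t,y_t-\theta\rangle}{\sqrt T}={}&\frac{\mathbb E[P_t-P_{t+1}]}{f_t}+\frac{f_t}{2T}\,\mathbb E\big[\operatorname{tr}(U\Sigma U^\top H_t)+(U\ell_t)^\top H_tU\ell_t\big]\\&-\frac{\gamma_t}T\,\mathbb E\sum_i(p_{t,i}-\alpha_i)\delta_{t,i}^2+o(1/T).\end{aligned}\tag{6}$$

**Step 2: the scores are Gaussian around a deterministic path.** Put $L_t=\sum_{s<t}f_s\ell_s$ and $\bar v_0=0$, and define
$$\bar v_t=\frac{\min_jL_{t,j}}{\sum_{s<t}f_s},\qquad\bar\delta_{t,i}=\langle\ell_t,u_i\rangle-\bar v_t,\qquad\bar X_{t,i}=-\frac{\langle L_t,u_i\rangle}{\sqrt T}-\frac1T\sum_{s<t}f_s\gamma_s\bar\delta_{s,i}^2.$$
These quantities are deterministic because the optimizer is oblivious. We have $|\bar\delta_{t,i}|\le2a$ and $\mathbb E|\hat v_t-\bar v_t|\le C/\sqrt{t+1}$.

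Let $M_t=-T^{-1/2}\sum_{s<t}f_sz_s$. The $i$-th coordinate of $\bar X_t+UM_t-X_t$ is
$$\frac1T\sum_{s<t}f_s\gamma_s\Big[(\delta_{s,i}^2-\bar\delta_{s,i}^2)+2\delta_{s,i}\langle z_s,u_i\rangle+\big(\langle z_s,u_i\rangle^2-u_i^\top\Sigma u_i\big)\Big].$$
We bound its three parts in $L^1$, uniformly in $t$.

- The first is $O(T^{-1/2})$ by the estimate on $\hat v_t$.
- The second is $O(T^{-1/2})$ by orthogonality of martingale differences.
- The third is a sum of i.i.d. centered integrable variables with weights $O(1/T)$. It is $o(1)$ by truncation.

By (1) and the Lindeberg central limit theorem, $M_t$ is within $o(1)$ of $\mathcal N(0,(w_t^2-\underline w^2)\Sigma)$ in Wasserstein-1 distance. To see uniformity in $t$, apply the theorem along any sequence on which $t/T$ converges, and use the bounded second moments.

The function $\Gamma_{\underline w}$ and its first two derivatives are Lipschitz. Smoothing $\Gamma_{\underline w}$ by $U$ times this Gaussian gives $\Gamma_{w_t}$. Consequently, up to $o(1)$, the expectations of $P_t$, $p_t$ and $H_t$ equal
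$$\bar P_t=\Gamma_{w_t}(\bar X_t)-\langle\bar X_t,\alpha\rangle,\qquad\bar p_t=\nabla\Gamma_{w_t}(\bar X_t),\qquad\bar H_t=\nabla^2\Gamma_{w_t}(\bar X_t).$$

**Step 3: summation.** Define
$$\Lambda=\frac1T\sum_{t<T}\frac{\lambda(w_t)f_t}{2w_t^2}\bar P_t\ \ge\ \frac1{CT}\sum_{t<T}\bar P_t.$$
Sum by parts, and use $P_T\ge0$, $f_0\ge\hat c$ and (1):
$$\sum_{t<T}\frac{\mathbb E[P_t-P_{t+1}]}{f_t}\le\frac{P_0}{f_0}+\sum_{t=1}^{T-1}\Big(\frac1{f_t}-\frac1{f_{t-1}}\Big)\mathbb EP_t\le\frac{\Gamma_{\underline w}(0)}{\hat c}-(1-o(1))\Lambda+o(1).$$
In the remaining terms of (6), replacing all quantities by their barred versions changes the sum by $o(1)$. The vectors $U\ell_t$ and $\bar\delta_t$ differ by a constant vector, so (5) gives
$$\frac{f_t}2(U\ell_t)^\top\bar H_tU\ell_t-\gamma_t\sum_i\bar p_{t,i}\bar\delta_{t,i}^2\le\frac{f_t}{2w_t}\,8a^2\sum_i\big(w_t\bar H_{t,ii}-K(w_t)\bar p_{t,i}\big)_+.$$

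Let $\Theta=T^{-1}\sum_{t<T}\frac{f_t}{2w_t}\mathcal Y_{w_t}(\bar X_t;\alpha)$. We have shown
$$\frac1{\sqrt T}\,\mathbb E\sum_{t<T}\langle\ell_t,y_t-\theta\rangle\le\frac{\Gamma_{\underline w}(0)}{\hat c}+\Theta+\frac1T\sum_{t<T}\gamma_t\sum_i\alpha_i\bar\delta_{t,i}^2+o(1)(1+\Lambda).\tag{7}$$

The error proportional to $\Lambda$ is harmless. Let $\Theta^*\ge\Theta$ be the same average with $\sup_X\mathcal Y_{w_t}(X;\alpha)$ in each term. The first and third terms of the yield are bounded, so $\Theta+\Lambda\le C$ and $\Theta^*\le C$. Taking $X=0$ shows $\Theta^*\ge-C$. For $\varepsilon\in[0,1]$, it follows that
$$\Theta+\varepsilon\Lambda=(1-\varepsilon)\Theta+\varepsilon(\Theta+\Lambda)\le\Theta^*+C\varepsilon.\tag{8}$$
Together with $\bar\delta_{t,i}^2\le4a^2$, this proves the regret bound.

**Step 4: the optimizer pays for the penalty on a min–max strategy.** Suppose $\theta$ is min–max, and write $v=\operatorname{Val}(A)$. Put $d_t=v-\langle\ell_t,\theta\rangle\ge0$ and $d=\sum_{t<T}d_t$. The surplus equals the regret to $\theta$ minus $d$.

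For $t\ge1$ we have $\bar v_t\le v$, and
$$\sum_i\alpha_i\bar\delta_{t,i}^2\le\nu(\alpha)+(\langle\ell_t,\theta\rangle-\bar v_t)^2\le\nu(\alpha)+2a\,(d_t+v-\bar v_t).$$
The experts include the vertices, and the penalty part of $\bar X_t$ is bounded. Hence
$$\langle L_t,\theta\rangle-\min_jL_{t,j}\le\sqrt T\big(\max_i\bar X_{t,i}-\langle\bar X_t,\alpha\rangle+C\big)\le\sqrt T(\bar P_t+C).$$
It follows that
$$v-\bar v_t=\frac{\sum_{s<t}f_sd_s+\langle L_t,\theta\rangle-\min_jL_{t,j}}{\sum_{s<t}f_s}\le\frac Ct\big(d+\sqrt T(\bar P_t+1)\big).$$

Use this estimate for $t\ge T^{3/4}$, and use $\bar\delta_{t,i}^2\le4a^2$ for earlier rounds. Then
$$\frac1T\sum_{t<T}\gamma_t\sum_i\alpha_i\bar\delta_{t,i}^2\le\frac{\nu(\alpha)}T\sum_{t<T}\gamma_t+CT^{-3/4}d+CT^{-1/4}(1+\Lambda).$$
Substitute this into (7) and subtract $d/\sqrt T$, which dominates $CT^{-3/4}d$ for large $T$. Applying (8) proves the surplus bound. ∎

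## C Proofs of the Gaussian Inequalities

### C.1 Proof of Theorem 4.2

Write $\lambda=\lambda(w)$. Let $E_j$ be the event that $j$ maximizes $\mu_j+G_j$. Put $p_j=\Pr(E_j)=\partial_j\Psi$ and $H=\nabla^2\Psi$, and write $b_{jk}=-H_{jk}$ for $j\ne k$.

Define $\psi=\varphi/\Phi$, $\psi_j(r)=\psi(r-\mu_j)$ and $M(r)=\prod_k\Phi(r-\mu_k)$. Conditioning on the winning score and differentiating gives
$$p_j=\int\psi_jM\,dr,\qquad b_{jk}=\int\psi_j\psi_kM\,dr>0,\qquad H_{jj}=\sum_{k\ne j}b_{jk}.$$
The function $-(\log\psi)'(r)=r+\psi(r)$ is the mean of an $\mathcal N(r,1)$ variable conditioned to be positive. It is positive and increasing in $r$. Thus $\psi$ is decreasing and log-concave.

Gaussian integration by parts gives $H_{jk}=\mathbb E[G_k\mathbf 1_{E_j}]$. Hence $\operatorname{tr}H=\Psi-\langle\mu,p\rangle$, and the gradient of $\operatorname{tr}H$ is $-H\mu$.

Let $\tilde Y(\mu)=\operatorname{tr}H-\lambda(\Psi-\mu_1)$. This function is smooth, and $\tilde Y\le Y_w$ with equality when $\mu_1$ is a largest coordinate. For $j\ge2$,
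$$\partial_j\tilde Y=p_j(\rho_j-\lambda),\qquad\text{where}\quad\rho_j=\sum_{k\ne j}\frac{b_{jk}}{p_j}(\mu_k-\mu_j).\tag{9}$$

**A lowest coordinate has the largest ratio.** We claim that
$$\mu_j=\min_k\mu_k<\mu_i\quad\Longrightarrow\quad\rho_j>\rho_i.\tag{10}$$
Shift so that $\mu_j=0$. By log-concavity, $\psi_i/\psi_j$ is increasing. The probability density $\psi_iM/p_i$ therefore stochastically dominates $\psi_jM/p_j$. Each $\psi_k$ is decreasing, so $b_{ik}/p_i\le b_{jk}/p_j$ for $k\ne i,j$. Since all coordinates are nonnegative and $\mu_i>0$,
$$\rho_j>\sum_{k\ne i,j}\frac{b_{jk}}{p_j}\mu_k\ge\sum_{k\ne i,j}\frac{b_{ik}}{p_i}\mu_k\ge\rho_i.$$

**Distant coordinates should be raised.** The function $Y_w$ is invariant under permutations and common shifts. Assume from now on that $\mu_1=0=\max_k\mu_k$.

Suppose $\mu_j=-s<0$ is a lowest coordinate. On $E_j$ we have $G_j-G_1\ge s$. Also $\psi_k\le\psi_1$, so $b_{jk}\le b_{j1}$. Therefore
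$$sp_j\le\mathbb E[(G_j-G_1)\mathbf 1_{E_j}]=H_{jj}+b_{j1}\le mb_{j1}.$$
All terms of $\rho_j$ are nonnegative, and keeping only $k=1$ gives $\rho_j\ge s^2/m$. The event $E_j$ contains $\{G_j>s,\ G_k<0\text{ for all }k\ne j\}$, so
$$p_j\ge2^{-m}\bar\Phi(s).\tag{11}$$
For $s\ge s_w$, equation (9) now gives $\partial_j\tilde Y\ge2^{-m}\bar\Phi(s)$.

Given $\mu$ with $\|\mu\|_{\rm sp}>s_w$, follow the path $\mu^s_k=\max(\mu_k,-s)$ as $s$ decreases from $\|\mu\|_{\rm sp}$ to $s_w$. Only lowest coordinates move, and at least one always does. Hence
$$Y_w(\mu^{s_w})\ge Y_w(\mu)+2^{-m}\int_{s_w}^{\|\mu\|_{\rm sp}}\bar\Phi(s)\,ds.\tag{12}$$
So $Y_w$ attains its global maximum on the compact set where $\mu_1=0=\max_k\mu_k$ and $\|\mu\|_{\rm sp}\le s_w$.

**Identifying the maximizer.** Any maximizer of $Y_w$ with $\mu_1=0=\max_k\mu_k$ also maximizes $\tilde Y$ on $\mathbb R^m$. By (9), it has $\rho_j=\lambda$ for all $j\ge2$. One of these indices is a lowest coordinate, so (10) forces $\mu=(0,-s,\dots,-s)$ for some $s\ge0$.

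At such a point, $\Psi=\mathbb E(D-s)_+$ and $\operatorname{tr}H=\Psi+sq(s)$. Thus $Y_w(\mu)=B_w(s)$. By Lemma 2.1, the maximum is $B(w)$, and it is attained only at $s=w$. Finally, (12) implies (4). ∎

### C.2 Proof of Lemma 4.3

Keep the notation of C.1. Constants $C$ here depend only on $m$. For $X=w\mu$,
$$\mathcal Y_w(X;\theta)=Y_w(\mu)-\lambda(w)\big(\max_j\mu_j-\langle\mu,\theta\rangle\big)+\mathcal E,\qquad\mathcal E=8a^2\sum_j(H_{jj}-K(w)p_j)_+.$$

We use two bounds for an event $E$ of probability $p>0$ and a number $L\ge0$:
$$\big|\mathbb E[G_j\mathbf 1_E]\big|\le p\sqrt{2\log(1/p)},\qquad\mathbb E[G_j\mathbf 1_E]-Lp\le\mathbb E(G_j-L)_+\le\varphi(L).\tag{13}$$
The first follows by applying Jensen's inequality to $\mathbb E[e^{rG_j}\mid E]\le e^{r^2/2}/p$ and optimizing over $r$.

At $\mu=we_1$, the complement of $E_1$ has probability $q(w)\ge\bar\Phi(w/\sqrt2)$. Also $-q'(w)=H_{11}=-\mathbb E[G_1\mathbf 1_{E_1^c}]$. Since $\log(1/\bar\Phi(s))\le C(1+s)^2$ for $s\ge0$, (13) gives $\lambda(w)\le C(1+w)^2$. Hence $s_w+1\le C(1+w)$.

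**Covering the cost of movement.** We choose $K_0$ so that, for all $w$ and $\mu$,
$$\mathcal E\le\tfrac12\big(B(w)-Y_w(\mu)\big).\tag{14}$$

Suppose first that $\|\mu\|_{\rm sp}\le s_w+1$. The argument for (11) gives $p_j\ge2^{-m}\bar\Phi(s_w+1)$ for every $j$. By (13), $H_{jj}\le C(1+w)p_j$. So $\mathcal E=0$ once $K_0\ge C$.

Otherwise, (13) gives $\mathcal E\le8\bar a^2m\,\varphi(K_0(1+w))$. By (4), the right side of (14) is at least $e^{-C(1+w)^2}$. A sufficiently large $K_0$, depending only on $m$ and $\bar a$, therefore works for all $w$.

Thus
$$B(w)-\mathcal Y_w(X;\theta)\ge\tfrac12\big(B(w)-Y_w(\mu)\big)+\lambda(w)\big(\max_j\mu_j-\langle\mu,\theta\rangle\big),$$
and both terms on the right are nonnegative.

**The margin for mixed strategies.** Let $w\in[1,2]$. If the two largest coordinates of $\mu$ differ by at least $1/2$, the second term is at least $\lambda(1)\iota(\theta)/2$.

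If they differ by at most $1/2$, the first term is at least a positive constant depending only on $m$. For $\|\mu\|_{\rm sp}\ge s_2+1$, this follows from (4). The remaining pairs $(w,\mu)$, normalized by $\max_j\mu_j=0$, lie in a compact set on which $B(w)-Y_w(\mu)$ is continuous. It is positive there, because equality in Theorem 4.2 requires a gap of $w\ge1$.

Since $\iota(\theta)\le1$, the smaller of the two constants serves as $\beta_m$. ∎

### C.3 Proof of Lemma 4.4

Put $\theta=U^\top\alpha$. Let $\Gamma_0$ be the potential with $w=0$, which is smooth because $\tau>0$. For $\zeta\in\mathbb R^m$, define
$$F(\zeta)=\frac1w\Big[\Gamma_0(X+wU\Sigma^{1/2}\zeta)-\langle X+wU\Sigma^{1/2}\zeta,\alpha\rangle\Big].$$
This function is smooth, convex and nonnegative. By Gaussian integration by parts, the first two terms of the yield sum to
$$\mathbb E\big[\operatorname{tr}\nabla^2F(G)-\lambda(w)F(G)\big]=\mathbb E\big[\langle G,\nabla F(G)\rangle-\lambda(w)F(G)\big].\tag{15}$$

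Every gradient of $F$ has the form $\Sigma^{1/2}(y-\theta)$ with $y\in\Delta_m$. All vectors of this form lie in the hyperplane orthogonal to $\Sigma^{-1/2}\mathbf 1$. So $F$ depends only on the projection onto this hyperplane. Write the projection of $G$ as $R\omega$, where $\omega$ is uniform on the hyperplane's unit sphere and independent of $R$.

The function $\phi(r)=\mathbb EF(r\omega)$ is convex on $[0,\infty)$, with $\phi(0)\ge0$. Since $\mathbb E\omega=0$, we have $\phi'(0)=0$. Moreover,
$$\phi'(r)\le\mathbb E\max_j\langle\omega,\Sigma^{1/2}(e_j-\theta)\rangle=\frac{g(\Sigma)}{\mathbb ER}=:b.$$
Consequently $\phi(r)=\phi(0)+\int(br-s)_+\,\pi(ds)$ for a nonnegative measure $\pi$ on $[0,\infty)$ of mass at most one.

The radial profile is $D=bR$. Therefore (15) equals
$$\mathbb E\big[R\phi'(R)-\lambda(w)\phi(R)\big]=-\lambda(w)\phi(0)+\int B_w(s)\,\pi(ds)\le B(w),$$
where the last step uses Lemma 2.1, including $B(w)>0$. ∎
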